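# Infinite-dimensional Log-Determinant metrics: a proof by Gram–Schmidt orthogonalization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of Minh's theorem that the square roots of the symmetric Alpha-Beta Log-Determinant (Log-Det) divergences are metrics on the positive definite unitized trace class operators with a fixed scalar part. Each divergence is shown to be a maximum of sums of scalar divergences between Gram–Schmidt pivots, from which the triangle inequality follows at once. The argument is the same in every dimension and for every parameter $\alpha\ge0$. It needs no eigenvalue or determinant inequality, no finite-rank approximation, and no Riemannian geometry. We also derive the positivity and the special cases of the full Alpha-Beta family from a spectral formula, and show that for $\alpha>0$ the metric property fails if the scalar part is allowed to vary.

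## 1. Introduction

Two standard distances on the cone $\mathrm{Sym}^{++}(n)$ of positive definite matrices are the affine-invariant Riemannian distance and the square root of the symmetric Stein divergence. Both arise from the Alpha-Beta Log-Det divergences of Cichocki, Cruces and Amari [2], which Minh [1] extended to operators on a Hilbert space. Our subject is the metric theorem for this extension, Theorem 4 of [1].

**Finite-dimensional symmetric Log-Det divergences.** For $P,Q\in\mathrm{Sym}^{++}(n)$, the symmetric members of the family are

$$D_\alpha(P,Q)=\frac1{\alpha^2}\log\det\frac{(PQ^{-1})^\alpha+(PQ^{-1})^{-\alpha}}2,\qquad\alpha>0.$$

At $\alpha=1/2$ this is four times the Stein divergence. As $\alpha\to0$ it tends to half the squared Riemannian distance.

**Previous proofs.**

1. Sra [3] proved that $\sqrt{D_{1/2}}$ is a metric on matrices. He treats scalars by a negative definite kernel and diagonal matrices by Minkowski's inequality. General matrices are then compared with their ordered eigenvalues through Fiedler's determinant inequality [4]. Zhang [5] carries this scheme to finite von Neumann algebras, using a majorization theorem of Fack and Kosaki.

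2. The matrix statement for all $\alpha$ appears in [2] (see Remark 2). Sra's scheme can also be run for all $\alpha$, with the Gelfand–Naimark majorization theorem [6, Section III.4] in place of Fiedler's inequality.

3. For operators, [1] quotes the matrix theorem and approximates by finite-rank operators. This requires a trace norm continuity theorem for $D_\alpha$, which rests on Schatten norm perturbation bounds for fractional powers. The case $\alpha=0$ is quoted from Larotonda's work on infinite-dimensional Riemannian geometry [7].

**Contributions of this work.** We use Gram–Schmidt pivots, in place of ordered eigenvalues, as the coordinates of an operator. The comparison that is needed then follows from one differentiation and Jensen's inequality, directly on the Hilbert space. This step replaces the quoted matrix theorem together with its underlying eigenvalue inequality, the approximation argument, and the separate case $\alpha=0$. Beyond calculus, the proof uses only the spectral theorem and the inequalities of Bessel, Jensen and Minkowski.

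Several ideas are borrowed. The reduction to scalars through Minkowski's inequality follows Sra [3]. For matrices, our comparison of pivots with eigenvalues is a form of Weyl's inequality [8] for a triangular factor, or of one inclusion in Kostant's nonlinear convexity theorem [9]. The derivative formula by which we prove it is familiar from the continuous QR method (see e.g. [10]), and is related to Duistermaat's comparison of the Iwasawa projection with the diagonal part [11]. None of these results is assumed. Our contribution is their use in the variational formula (4) and the resulting proof of the metric theorem.

**Organization.** Section 2 states the metric theorem and the variational formula, and Section 3 sets up the notation for their proofs. Section 4 treats the full Alpha-Beta family and is not needed for the metric theorem. Proofs are in Appendix A, with that of the metric theorem in Appendix A.1.

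## 2. Summary of main results

Let $\mathcal H$ be a separable Hilbert space. We write $P>0$ if $P$ is bounded, self-adjoint, and $P\ge cI$ for some $c>0$. For $\gamma>0$, put

$$\mathrm{PTr}(\mathcal H)(\gamma)=\{A+\gamma I>0: A=A^*\text{ is trace class}\},\qquad \mathrm{PTr}(\mathcal H)=\bigcup_{\gamma>0}\mathrm{PTr}(\mathcal H)(\gamma).$$

**Definition 1 (Symmetric Log-Det divergences [1]).** *For $P,Q\in\mathrm{PTr}(\mathcal H)(\gamma)$ and $M=Q^{-1/2}PQ^{-1/2}$, let*

$$D_\alpha(P,Q)=\frac1{\alpha^2}\log\det\frac{M^\alpha+M^{-\alpha}}2\quad(\alpha>0),\qquad D_0(P,Q)=\frac12\|\log M\|_{\rm HS}^2,\tag{1}$$

*where $\det$ is the Fredholm determinant.*

This is the divergence denoted $D^{(\alpha,\alpha)}_{2\alpha}$ in [1].

**Theorem 1 (Metric property; Theorem 4 of [1]).** *For every $\gamma>0$ and every $\alpha\ge0$, the function $\sqrt{D_\alpha}$ is a metric on $\mathrm{PTr}(\mathcal H)(\gamma)$.*

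The scalar functions corresponding to (1) are

$$f_\alpha(x)=\frac{\log\cosh(\alpha x)}{\alpha^2}\quad(\alpha>0),\qquad f_0(x)=\frac{x^2}2.\tag{2}$$

**Definition 2 (Pivots).** *Let $v=(v_1,v_2,\dots)$ be a finite or infinite linearly independent sequence in $\mathcal H$. Put $V_j=\mathrm{span}(v_1,\dots,v_j)$ and $V_0=\{0\}$. The pivots of $P>0$ along $v$ are*

$$p_j^v(P)=\min\{\langle w,Pw\rangle: w\in v_j+V_{j-1}\}.\tag{3}$$

**Theorem 2 (Variational formula).** *For $\alpha\ge0$ and $P,Q\in\mathrm{PTr}(\mathcal H)(\gamma)$,*

$$D_\alpha(P,Q)=\max_v\sum_j f_\alpha\big(\log p_j^v(P)-\log p_j^v(Q)\big),\tag{4}$$

*where $v$ ranges over all linearly independent sequences in $\mathcal H$.*

*Remark* 1. If $\mathcal H=\mathbb R^n$, then $\mathrm{PTr}(\mathcal H)(\gamma)=\mathrm{Sym}^{++}(n)$, so the matrix theorem is included. The proofs of Theorems 1 and 2 also apply to Hilbert–Schmidt perturbations of $\gamma I$, the setting of [12], since they need only $\sum_kx_k^2<\infty$ in (5) below.

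*Remark* 2. The December 2014 arXiv version of [2] deduces the matrix theorem from Sra's through the identity $D_\alpha(P,Q)=(2\alpha)^{-2}D_{1/2}(P^{2\alpha},Q^{2\alpha})$. This identity can fail for noncommuting matrices. For

$$P=\begin{pmatrix}2&1\\1&1\end{pmatrix},\qquad Q=\begin{pmatrix}1&1\\1&2\end{pmatrix},\qquad\alpha=1,$$

its two sides are $\log(9/4)$ and $\log(13/4)$. That shortcut is therefore unavailable. We make no claim here about the journal version of [2].

## 3. Positive definite unitized trace class operators

**Spectral form.** Let $P=A+\gamma I$ and $Q=B+\mu I$ belong to $\mathrm{PTr}(\mathcal H)$, and let $M=Q^{-1/2}PQ^{-1/2}$. Then $M>0$, and

$$\tfrac\mu\gamma M-I=Q^{-1/2}\big(\tfrac\mu\gamma A-B\big)Q^{-1/2}$$

is self-adjoint and trace class. Put $L=\log(\frac\mu\gamma M)$ and $\tau=\log(\gamma/\mu)$. The spectral theorem gives an orthonormal basis $(e_k)$ and real numbers $x_k$ with

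$$M=e^{\tau I+L},\qquad Le_k=x_ke_k,\qquad\sum_k|x_k|<\infty.\tag{5}$$

When $\gamma=\mu$, we have $\tau=0$, and Definition 1 reads

$$D_\alpha(P,Q)=\sum_kf_\alpha(x_k)<\infty,\qquad\alpha\ge0.\tag{6}$$

**Gram–Schmidt vectors.** Orthogonalize $v$, without normalizing, in the inner product $\langle\cdot,P\,\cdot\rangle$:

$$w_j=v_j-\sum_{i<j}\frac{\langle w_i,Pv_j\rangle}{\langle w_i,Pw_i\rangle}\,w_i.\tag{7}$$

(For complex $\mathcal H$, inner products are linear in the second argument.) The vector $w_j$ is nonzero, lies in $v_j+V_{j-1}$, and is orthogonal to $V_{j-1}$ in this inner product. By Pythagoras' theorem it attains the minimum in (3), so $p_j^v(P)=\langle w_j,Pw_j\rangle>0$.

## 4. The full family of Alpha-Beta Log-Determinant divergences

In this section $\dim\mathcal H=\infty$, and $P,Q,M,\tau,x_k$ are as in (5), with $\gamma$ and $\mu$ arbitrary. The extended trace and determinant are

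$$\mathrm{tr_X}(A+\gamma I)=\mathrm{tr}A+\gamma,\qquad \det{}_{\rm X}(A+\gamma I)=\gamma\det(I+A/\gamma).$$

The factor $\gamma$ is misprinted as $1/\gamma$ in Section 3 of [1]; the proofs there use $\gamma$.

**Definition 3 (Alpha-Beta Log-Det divergences [1]).** *For $\alpha,\beta>0$ and $r\ne0$, put $a=\frac\alpha{\alpha+\beta}$ and $\delta=\frac{ae^{r\tau}}{ae^{r\tau}+1-a}$, and let*

$$\begin{aligned}
D_r^{(\alpha,\beta)}(P,Q)&=\frac1{\alpha\beta}\Big[r\tau(\delta-a)+\log\det{}_{\rm X}\big(aM^{r(1-\delta)}+(1-a)M^{-r\delta}\big)\Big],\\
D_r^{(0,\beta)}(P,Q)&=\frac1{\beta^2}\Big[r\tau(e^{r\tau}-1)+\mathrm{tr_X}(M^r-I)-e^{r\tau}\log\det{}_{\rm X}(M^r)\Big],\\
D_r^{(\alpha,0)}(P,Q)&=D_r^{(0,\alpha)}(Q,P).
\end{aligned}$$

The affine-invariant distance is given by $d_{\rm aiHS}^2(P,Q)=\tau^2+\sum_kx_k^2$. The Alpha Log-Det divergences are given, for $0<\alpha<1$ and $\delta=\frac{\alpha\gamma}{\alpha\gamma+(1-\alpha)\mu}$, by

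$$d_{\rm logdet}^{1-2\alpha}(P,Q)=\frac1{\alpha(1-\alpha)}\left[\tau(\delta-\alpha)+\log\frac{\det_{\rm X}(\alpha P+(1-\alpha)Q)}{\det_{\rm X}(P)^\delta\det_{\rm X}(Q)^{1-\delta}}\right].$$

At the endpoints, $d^{1}_{\rm logdet}$ and $d^{-1}_{\rm logdet}$ are defined by the same expressions as $D_1^{(0,1)}$ and $D_1^{(1,0)}$.

**Theorem 3 (Spectral formula).** *Let $h_\theta(s)=\log(\theta e^s+1-\theta)-\theta s$ for $0<\theta<1$, and let $\kappa(s)=e^s-1-s$. For $\alpha,\beta>0$ and $r\ne0$,*

$$D_r^{(\alpha,\beta)}(P,Q)=\frac1{\alpha\beta}\Big[h_a(r\tau)+\sum_kh_\delta(rx_k)\Big],\tag{8}$$

$$D_r^{(0,\beta)}(P,Q)=\frac1{\beta^2}\Big[\kappa(r\tau)+e^{r\tau}\sum_k\kappa(rx_k)\Big].\tag{9}$$

These are the eigenvalue expansions of [1, 2], grouped so that every term is nonnegative. They yield Theorems 1–3 of [1], the other results in that paper's summary.

**Corollary 1 (Positivity, symmetry and special cases).** *The divergences of Definition 3 have the following properties.*

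1. *$D_r^{(\alpha,\beta)}(P,Q)\ge0$, with equality exactly when $P=Q$.*
2. *$D_r^{(\alpha,\beta)}(P,Q)=D_r^{(\beta,\alpha)}(Q,P)=D_{-r}^{(\beta,\alpha)}(P,Q)$.*
3. *If $r(\alpha)\ne0$ and $r(\alpha)/\alpha\to\rho\in\mathbb R$ as $\alpha\downarrow0$, then $D_{r(\alpha)}^{(\alpha,\alpha)}(P,Q)\to\frac{\rho^2}8d_{\rm aiHS}^2(P,Q)$.*
4. *$D_{\pm1}^{(\alpha,1-\alpha)}=d_{\rm logdet}^{\pm(1-2\alpha)}$ for $0\le\alpha\le1$.*

Remark 7 of [1] defers the metric question for unequal scalar parts. Formula (8) answers it in the negative.

**Theorem 4 (Unequal scalar parts).** *For every $\alpha>0$, the function $\sqrt{D_{2\alpha}^{(\alpha,\alpha)}}$ violates the triangle inequality on $\mathrm{PTr}(\mathcal H)$.*

## Appendix A. Proofs of main results

### Appendix A.1. Proofs for the metric property

Fix $\alpha\ge0$, and write $f=f_\alpha$ and $g=\sqrt f$.

**Lemma 1.** *The function $f$ is even, convex, and positive except at $0$. Moreover, $g(x+y)\le g(x)+g(y)$ for all $x,y\in\mathbb R$.*

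***Proof of Lemma 1.*** We have $f(0)=f'(0)=0$ and $f''(x)=\operatorname{sech}^2(\alpha x)$. This gives the first assertion and shows that $g$ increases on $[0,\infty)$. By Taylor's formula,

$$g(x)=|x|\,c(|x|),\qquad c(s)^2=\int_0^1(1-t)\operatorname{sech}^2(\alpha ts)\,dt,$$

and $c$ is nonincreasing on $[0,\infty)$. With $s=|x|+|y|$, it follows that

$$g(x+y)\le g(s)=|x|\,c(s)+|y|\,c(s)\le g(x)+g(y).\qquad\square$$

***Proof of Theorem 2 (Variational formula).*** By (3), the pivots of $P$ and $Q$ along $(v_j)$ equal those of $M=e^L$ and $I$ along $(Q^{1/2}v_j)$. We may therefore assume that $P=e^L$ and $Q=I$. For $v=(e_k)$, the sum in (4) is then $\sum_kf(x_k)$, which equals $D_\alpha(P,Q)$ by (6).

Now let $v$ be arbitrary. Let $w_j=w_j(t)$ be its Gram–Schmidt vectors for the operator $e^{tL}$, $0\le t\le1$. They are smooth in $t$ by (7), and for each $t$ the vectors

$$u_j(t)=e^{tL/2}w_j\,/\,\|e^{tL/2}w_j\|$$

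are orthonormal. Since $w_j(t)$ stays in $v_j+V_{j-1}$, its derivative lies in $V_{j-1}$, so $\langle w_j',e^{tL}w_j\rangle=0$. Differentiating $p_j^v(e^{tL})=\langle w_j,e^{tL}w_j\rangle$ thus gives

$$\frac d{dt}\log p_j^v(e^{tL})=\frac{\langle w_j,Le^{tL}w_j\rangle}{\langle w_j,e^{tL}w_j\rangle}=\langle u_j,Lu_j\rangle=\sum_k|\langle u_j,e_k\rangle|^2x_k.$$

The $x_k$ are bounded, so we may integrate term by term:

$$\log p_j^v(P)-\log p_j^v(Q)=\sum_ks_{jk}x_k,\qquad s_{jk}=\int_0^1|\langle u_j(t),e_k\rangle|^2dt.$$

Here $\sum_ks_{jk}=1$ because $\|u_j(t)\|=1$, and $\sum_js_{jk}\le1$ by Bessel's inequality. As $f$ is convex and nonnegative, Jensen's inequality yields

$$\sum_jf\Big(\sum_ks_{jk}x_k\Big)\le\sum_j\sum_ks_{jk}f(x_k)\le\sum_kf(x_k)=D_\alpha(P,Q).\qquad\square$$

***Proof of Theorem 1 (Metric property).*** By (6), $D_\alpha(P,Q)$ is finite and nonnegative. It vanishes exactly when $L=0$, that is, when $P=Q$. It is symmetric by (4), since $f$ is even.

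Given $P,Q,R\in\mathrm{PTr}(\mathcal H)(\gamma)$, choose $v$ attaining the maximum in (4) for $(P,Q)$, and put

$$y_j=\log p_j^v(P)-\log p_j^v(R),\qquad z_j=\log p_j^v(R)-\log p_j^v(Q).$$

Lemma 1 and Minkowski's inequality, followed by (4) for the pairs $(P,R)$ and $(R,Q)$, give

$$\begin{aligned}\sqrt{D_\alpha(P,Q)}=\big\|(g(y_j+z_j))_j\big\|_{\ell^2}&\le\big\|(g(y_j))_j\big\|_{\ell^2}+\big\|(g(z_j))_j\big\|_{\ell^2}\\&\le\sqrt{D_\alpha(P,R)}+\sqrt{D_\alpha(R,Q)}.\qquad\square\end{aligned}$$

### Appendix A.2. Proofs for the full family

We have $h_\theta(0)=h_\theta'(0)=0$ and

$$0<h_\theta''(s)=\frac{\theta(1-\theta)e^s}{(\theta e^s+1-\theta)^2}\le\frac14,\qquad\text{so that}\qquad0<h_\theta(s)\le\frac{s^2}8\quad(s\ne0).\tag{A.1}$$

***Proof of Theorem 3 (Spectral formula).*** The eigenvalue of $aM^{r(1-\delta)}+(1-a)M^{-r\delta}$ at $e_k$ is

$$e^{-r\delta(\tau+x_k)}\big(ae^{r(\tau+x_k)}+1-a\big)=b\,e^{h_\delta(rx_k)},\qquad b=e^{-r\delta\tau}(ae^{r\tau}+1-a).$$

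The series $\sum_kh_\delta(rx_k)$ converges by (A.1). Hence this operator has scalar part $b$, and its $\log\det_{\rm X}$ equals $\log b+\sum_kh_\delta(rx_k)$. Since $r\tau(\delta-a)+\log b=h_a(r\tau)$, we obtain (8).

For (9), substitute into Definition 3 the identities

$$\mathrm{tr_X}(M^r-I)=e^{r\tau}-1+e^{r\tau}\sum_k(e^{rx_k}-1),\qquad\log\det{}_{\rm X}(M^r)=r\tau+r\sum_kx_k.\qquad\square$$

***Proof of Corollary 1.*** 1. The functions $h_\theta$ and $\kappa$ vanish at $0$ and are positive elsewhere. Thus (8) and (9) are nonnegative, and vanish exactly when $\tau=0$ and $L=0$, that is, when $P=Q$.

2. The operator $P^{-1/2}QP^{-1/2}$ is similar to $M^{-1}$, so exchanging $P$ and $Q$ negates $\tau$ and all the $x_k$. In (8) and (9) this has the same effect as negating $r$, which proves the second equality. Exchanging $\alpha$ and $\beta$ as well replaces $(a,\delta)$ by $(1-a,1-\delta)$. The first equality then follows from $h_{1-\theta}(-s)=h_\theta(s)$. If $\alpha$ or $\beta$ is zero, it holds by definition.

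3. Here $a=1/2$, $r\to0$ and $\delta\to1/2$. Since $h_{1/2}''(0)=1/4$, Taylor's formula shows that $\alpha^{-2}h_a(rx)$ and $\alpha^{-2}h_\delta(rx)$ both tend to $\rho^2x^2/8$ for each $x$. By (A.1), $\alpha^{-2}h_\delta(rx_k)\le(r/\alpha)^2x_k^2/8$, so dominated convergence applies in (8).

4. For $r=1$ and $0<\alpha<1$, apply the multiplicativity of $\det_{\rm X}$, inherited from the Fredholm determinant, to

$$\alpha M^{1-\delta}+(1-\alpha)M^{-\delta}=M^{-\delta}Q^{-1/2}\big(\alpha P+(1-\alpha)Q\big)Q^{-1/2},$$

and use $\det_{\rm X}(M^{-\delta})=(\det_{\rm X}Q/\det_{\rm X}P)^\delta$. The endpoints hold by definition. For $r=-1$, part 2 gives $D_{-1}^{(\alpha,1-\alpha)}=D_1^{(1-\alpha,\alpha)}=d_{\rm logdet}^{2\alpha-1}$. $\square$

***Proof of Theorem 4 (Unequal scalar parts).*** Write $D=D_{2\alpha}^{(\alpha,\alpha)}$. Let $\Pi_n$ be an orthogonal projection of rank $n$, and put $P_n=e^{\Pi_n}=I+(e-1)\Pi_n$ and $\delta_n=(1+n^{2\alpha})^{-1}$. Since $h_{1/2}(2\alpha x)=\alpha^2f_\alpha(x)$, formula (8) gives

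$$D(P_n,I)=nf_\alpha(1),\qquad D(nI,I)=f_\alpha(\log n),\qquad D(P_n,nI)=f_\alpha(\log n)+\frac n{\alpha^2}h_{\delta_n}(2\alpha).$$

We have $f_\alpha(\log n)\le\frac12\log^2n$, and $h_{\delta_n}(2\alpha)\to0$ because $\delta_n\to0$. Therefore

$$\sqrt{D(P_n,nI)}+\sqrt{D(nI,I)}=o(\sqrt n),\qquad\text{whereas}\qquad\sqrt{D(P_n,I)}=\sqrt{nf_\alpha(1)}.$$

The triangle inequality fails for all large $n$. $\square$
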